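\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}

\title{Fixed-stencil Markov approximations of fractional Mat\'ern fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a Mat\'ern field of non-integer order, sampled on a lattice of dimension $d\ge2$, can be approximated by a Gaussian Markov random field whose stencil has radius $r$. We show that the Mat\'ern field is the sum of one such field and white noise, up to a relative error of order $(\log r/r)^2$ in the variance of every linear functional. The bound does not depend on the discretisation step. We prove that this order is optimal as long as the stencil is shorter than the correlation length. Without the white noise, the least error in operator norm is the smallest eigenvalue of the covariance matrix, up to a relative correction of the same order. Hence a fixed stencil gives convergence to the full fractional field at the optimal rate. The coefficients of the stencil vary periodically. Such convergence is impossible with constant coefficients, and also in dimension one.
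\end{abstract}

\section{Introduction}

The Mat\'ern field on $\R^d$ is the centred Gaussian field $\mathcal X$ with covariance function
\[
C_{\mathcal X}(x-y)=\frac1{(2\pi)^d}\int_{\R^d}\frac{\exp(i(x-y)\cdot\xi)}{(\kappa^2+|\xi|^2)^{\alpha}}\,d\xi ,
\]
where $1/\kappa$ is the correlation length and $\nu=\alpha-d/2>0$ is the smoothness. It solves $(\kappa^2-\Delta)^{\alpha/2}\mathcal X=\mathcal W$, where $\mathcal W$ is white noise. On a lattice with step $h\le1/\kappa$, its covariance matrix is $\bC_h=(C_{\mathcal X}(hx-hy))_{x,y\in\Z^d}$. This matrix has norm of order $h^{-d}$ on $\ell^2(\Z^d)$, and the bottom of its spectrum is
\begin{equation}\label{lambda}
\lambda_h=h^{2\nu}\sum_{k\in(2\Z+1)^d}(\kappa^2h^2+\pi^2|k|^2)^{-\alpha}\asymp h^{2\nu}.
\end{equation}

A matrix has \emph{range} $r$ if its $(x,y)$ entry vanishes for $|x-y|_\infty>r$. Let $\mathcal Q_r$ be the set of real positive definite matrices of range $r$ that are bounded and boundedly invertible on $\ell^2(\Z^d)$. These are precision matrices of Gaussian Markov random fields with a stencil of $(2r+1)^d$ points. When $\alpha$ is an integer, discretising the differential equation gives an approximation in $\mathcal Q_r$ with $r$ independent of $h$, see Lindgren et al.\ 2011 \cite{LRL}. Roininen et al.\ 2014 \cite{RLOS} asked for an efficient sparse approximation when $\alpha$ is not an integer. The usual explanation of the difficulty is the theorem of Rozanov 1977 \cite{Roz}, which ties the Markov property of a stationary field to a polynomial reciprocal spectrum.

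One line of work therefore replaces $(\kappa^2+|\xi|^2)^\alpha$ by a polynomial, or fits a constant stencil directly (Rue and Tjelmeland 2002 \cite{RT}, the discussion of \cite{LRL}, and \cite{RLOS}). The Taylor polynomials used in \cite{RLOS} give fields that converge to a band-limited field rather than to $\mathcal X$. A second line uses rational functions. Bolin and Kirchner 2020 \cite{BK} obtain a filtered Markov field, and Bolin et al.\ 2024 \cite{BSX} a sum of independent Markov fields. To match the discretisation error, they let the stencil radius or the number of fields grow like $\log^2(1/h)$. A third line gives up the local stencil, and finds sparsity in multiscale Cholesky factors (Sch\"afer et al.\ 2021 \cite{SSO}, with proofs for integer order) or in wavelet coordinates (Harbrecht et al.\ 2021 \cite{HHKS}). Guinness 2022 \cite{Gui} compares the lattice spectrum of $\bC_h$ with those of the standard Markov approximations.

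We keep the stencil local and fixed, and let its coefficients depend on the site. Set
\[
\delta_r=\Big(\frac{\log r}{r}\Big)^2 .
\]
For $d\ge2$, all $r\ge r_0(\alpha,d)$ and all $h\le 1/\kappa$, we construct $\bQ\in\mathcal Q_r$ such that
\begin{equation}\label{mainrel}
(1-C\delta_r)\,\bC_h\preceq \bQ^{-1}+\lambda_h\bI\preceq(1+C\delta_r)\,\bC_h .
\end{equation}
Here $\preceq$ is the order of quadratic forms, and $C$ depends only on $\alpha$ and $d$. For non-integer $\alpha$ and $r_0\le r\le1/(\kappa h)$, no choice of $\bQ\in\mathcal Q_r$ and of the white noise variance improves the order $\delta_r$. For the same parameters, we determine the best error of a Markov field alone:
\begin{equation}\label{mainabs}
\lambda_h(1+c\delta_r)\le\inf_{\bQ\in\mathcal Q_r}\|\bQ^{-1}-\bC_h\|\le\lambda_h(1+C\delta_r).
\end{equation}
These statements follow from Theorems \ref{upper} and \ref{lower}. By \eqref{mainabs}, a fixed stencil attains the same order of accuracy as one spanning a whole correlation length. We know of no earlier bound of either type with a stencil independent of $h$.

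Our motivation is the use of $\mathcal X$ as a prior. Inequality \eqref{mainrel} passes to the posterior covariance under any finite set of linear observations, with or without Gaussian noise, since a posterior variance is the least error variance of a linear predictor. Moreover, if distinct lattice sites are observed with independent errors, then $\lambda_h$ is simply added to the error variance. The computation then involves a single Markov field, as for integer $\alpha$.

The proof starts from the fact that the symbol of $\bC_h-\lambda_h\bI$ vanishes at the frequency $(\pi,\dots,\pi)$. Modes near this frequency carry almost no variance, so we can use them to store the latent variables of a multiscale model. The lower bound shows that every good approximation has to give up about $(\log r)^d$ modes in a cube with side of order $r$. The multiscale model is a pyramid in the sense of Burt and Adelson 1983 \cite{BA}. Its long-range links are carried by thin chains of variables. This is related to the way in which highly conducting fibres produce non-local limits of local energies, see Camar-Eddine and Seppecher 2002 \cite{CS}.

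In Section \ref{sec:spectrum}, we split the spectrum into band-limited pieces with short filters. In Section \ref{sec:latent}, we generate these pieces by local equations with few latent variables, and in Section \ref{sec:elim} we eliminate the latent variables. Section \ref{sec:opt} contains the lower bounds. Section \ref{sec:conv} treats the continuum limit and finite lattices.

\section{Approximating the spectrum by band-limited pieces}\label{sec:spectrum}

By scaling, we take $\kappa=1$ and $0<h\le1$. The positive constants $c,C$ depend only on $\alpha$ and $d$. For a $2\pi$-periodic function $f$, we denote by $f(D)$ the convolution matrix with symbol $f$. The degree of a trigonometric polynomial is its largest degree in one variable. By Poisson summation,
\[
\bS:=h^{-2\nu}\bC_h=s(D),\qquad s(\theta)=\sum_{k\in\Z^d}(h^2+|\theta+2\pi k|^2)^{-\alpha}.
\]
For $\theta\in[-\pi,\pi]^d$, we write
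\[
\langle\theta\rangle=(h^2+|\theta|^2)^{1/2},\qquad \omega(\theta)=\sum_{i=1}^d(2+2\cos\theta_i),\qquad \lambda=s(\pi,\dots,\pi)\asymp1 .
\]
Clearly
\begin{equation}\label{alias}
0\le s(\theta)-\langle\theta\rangle^{-2\alpha}\le C .
\end{equation}
Multiplication by $(-1)^{x_1+\dots+x_d}$ conjugates $\omega(D)$ to the negative discrete Laplacian, whose symbol is $4d-\omega$. Let $p$ be a large power of two. The spectrum that we shall synthesise is
\[
\sigma=s-\lambda+p^{-2}.
\]

\begin{lemma}\label{symbol}
We have $s-\lambda\asymp\omega\,\langle\theta\rangle^{-2\alpha}$. Moreover, $\sigma(\theta+\zeta)$ is holomorphic in $\zeta\in\mathbb C^d$ for $|\zeta|\le c\min(\langle\theta\rangle,1/p)$, and there
$|\sigma(\theta+\zeta)-\sigma(\theta)|\le\sigma(\theta)/4$.
\end{lemma}

\begin{proof}
With $\vartheta_t(u)=\sum_{k\in\Z}e^{-t(u+2\pi k)^2}$, we have
\[
s(\theta)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-th^2}\prod_{i=1}^d\vartheta_t(\theta_i)\,dt .
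\]
By Poisson summation and Jacobi's triple product, $\vartheta_t(u)$ is a positive multiple of
\[
\prod_{m\ge1}\big((1-q^{2m-1})^2+q^{2m-1}(2+2\cos u)\big),\qquad q=e^{-1/(4t)}.
\]
Hence $\vartheta_t(u)\ge\vartheta_t(\pi)(1+q(2+2\cos u))$, and so $s-\lambda\ge c\omega$. In particular $\lambda=\min s$, which proves \eqref{lambda}. For $|\theta|\ge1$ the derivatives of $s$ are bounded uniformly in $h$. Thus $s-\lambda\le C\omega$ and $|\nabla s|\le C\omega^{1/2}$ there. Together with \eqref{alias}, this gives the first claim.

If $|\zeta|\le\langle\theta\rangle/4$, replacing $\theta$ by $\theta+\zeta$ changes each quadratic $h^2+\sum_i(\theta_i+2\pi k_i)^2$ by at most $9/16$ of its value. So $s(\theta+\zeta)$ is holomorphic and bounded by $Cs(\theta)$. For $|\theta|\le1$ we have $\sigma\asymp s$, and Cauchy's estimate gives the second claim. For $|\theta|\ge1$ the increment is at most $C(|\zeta|\omega^{1/2}+|\zeta|^2)$, while $\sigma\ge c\omega+p^{-2}$.
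\end{proof}

We use the cutoff functions of Ehrenpreis \cite[Section 1.4]{Hor}. Given a constant $A\ge1$, we call $\chi$ an \emph{$(n,L)$-cutoff} if $0\le\chi\le1$ and $|\partial_i^k\chi|\le(AnL)^k$ for $k\le n$ and all $i$. Such a function, with a transition zone of width $c/L$, is obtained by convolving an indicator with $n$ mollifiers of radius $c/(2nL)$. Products and complements of cutoffs are cutoffs, with a larger $A$.

\begin{lemma}\label{short}
Let $n\ge2d$ and $1\le L\le e^n$, and let $\chi$ be an $(n,L)$-cutoff on the torus. Suppose that $f$ extends holomorphically, with $|f|\le e^{An}$, to the ball of radius $1/(AL)$ about each point of the support of $\chi$. Then a partial Fourier sum of $\chi f$ of degree at most $C_AnL$ differs from $\chi f$ by at most $e^{-n}$.
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|\partial_i^kf|\le e^{An}(AnL)^k$ for $k\le n$. By Leibniz' rule, $|\partial_i^n(\chi f)|\le M^n$ with $M=2Ae^AnL$. The Fourier coefficient at $x$ is therefore at most $(M/|x|_\infty)^n$. The sum over $|x|_\infty>BM$ is at most $CM^dB^{d-n}$, which is below $e^{-n}$ for a large constant $B$.
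\end{proof}

Until the end of Section \ref{sec:latent}, we assume that $hp\le1$. Put
\[
K=4\alpha+d+4,\qquad p_j=2^jp,\qquad n_j=\lceil K\log p_j\rceil ,
\]
and let $J$ be the least $j\ge1$ with $hp_j\ge1$. By Lemma \ref{symbol}, we can fix $\mu=cp^{2\alpha}$ so that $\sigma\ge4\mu$ for $|\theta|\le2/p$.

Let $\chi$ be a radial $(n_0,p)$-cutoff that equals $1$ for $|\theta|\le1/(2p)$ and $0$ for $|\theta|\ge1/p$. For $1\le j\le J$, let $\rho_j$ be an $(n_j,1)$-cutoff on $\R$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\rho_0=1$, $\rho_{J+1}=0$ and $\Psi_j(y)=\rho_j(y)-\rho_{j+1}(4y)\ge0$. With $g=(\sigma/\mu)^{1/2}-1$, we define
\begin{align*}
a&=(1-\chi^2)\sigma^{-1/2}+\chi^2\mu^{-1/2},\\
b_0&=\Psi_0(p^2|\theta|^2)\,(2\chi^2g+\chi^4g^2),\\
b_j&=\Psi_j(p_j^2|\theta|^2)\,(\sigma-\mu),\qquad 1\le j\le J .
\end{align*}
The functions $\Psi_j(p_j^2|\theta|^2)$ sum to one, and $a^2\sigma-1=2\chi^2g+\chi^4g^2$. On the supports of $b_1,\dots,b_J$ we have $a^2=1/\mu$. Therefore
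\begin{equation}\label{split}
\sigma=\frac{1+b_0}{a^2}+\sum_{j=1}^Jb_j .
\end{equation}
Since $\sigma\le Cp^{2\alpha}$ for $|\theta|\ge1/(4p)$, we also have $a\ge cp^{-\alpha}$ and $0\le b_0\le C$.

\begin{lemma}\label{filters}
There is a real even trigonometric polynomial $\tilde a$ of degree at most $Cpn_0$ with $|\tilde a-a|\le2p^{-K}$. For $0\le j\le J$ and $1\le l\le4$, there are real even functions $G_{jl}$, supported in $|\eta|\le3/2$, with
\[
|G_{jl}|\le Cp_j^{\alpha},\qquad \Big|b_j(\theta)-\sum_{l}G_{jl}(p_j\theta)^2\Big|\le Cp_j^{2\alpha-K}.
\]
On $[-\pi,\pi]^d$, each $G_{jl}$ is within $p_j^{-K}$ of a real even trigonometric polynomial $\tilde G_{jl}$ of degree at most $Cn_j$.
\end{lemma}

\begin{proof}
For $a$, apply Lemmas \ref{symbol} and \ref{short} with $L=p$ to its two terms.

The even periodic extension of $\Psi_j$ from $[0,\pi]$ is an $(n_j,1)$-cutoff. We approximate it by Lemma \ref{short} in one variable, and add $e^{-n_j}$ to get a non-negative trigonometric polynomial. By the Fej\'er--Riesz theorem, this polynomial is $P_1^2+P_2^2$, where $P_1,P_2$ are real trigonometric polynomials of degree at most $Cn_j$. They are bounded by $2$ on $\R$, so $P_i(\eta_1^2+\dots+\eta_d^2)$ is bounded by $e^{Cn_j}$ for complex $|\eta|\le2$.

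Write $\eta=p_j\theta$. For $j<J$, let $\chi_j$ be a radial $(n_j,1)$-cutoff that equals $1$ for $1/4\le|\eta|\le1$ and is supported in $1/8\le|\eta|\le3/2$. For $j=J$, omit the lower bounds on $|\eta|$. Then $\chi_j=1$ on the support of $b_j$, and $\langle\theta\rangle\asymp1/p_j$ on the support of $\chi_j$. We take as $G_{jl}$ the functions
\[
\chi_jP_i(|\eta|^2)(\sigma-\mu)^{1/2}\quad(j\ge1),\qquad
\chi_0\chi P_i(|\eta|^2)(2g)^{1/2},\quad \chi_0\chi^2P_i(|\eta|^2)\,g\quad(j=0),
\]
where $i=1,2$, and set the unused ones to zero. By Lemma \ref{symbol}, $\operatorname{Re}\sigma\ge3\mu$ on complex balls of radius $c$ in $\eta$ about the support of $\chi_j$. All the square roots are thus holomorphic there and bounded by $Cp_j^\alpha$. Lemma \ref{short} with $L=1$ gives $\tilde G_{jl}$.
\end{proof}

\section{Local stochastic matrix equations}\label{sec:latent}

We generate the $j$th piece on the lattice $p_j\Z^d$ and interpolate it to $\Z^d$. The interpolation uses the maximally flat filters of Daubechies 1988 \cite{Dau},
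\[
m_k(u)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}\cos^{2i}(u/2)\,\sin^{2(2k-1-i)}(u/2).
\]
Reading $m_k$ as a binomial probability, we see that $0\le m_k\le1$ and
\begin{equation}\label{flat}
m_k(u+\pi)=1-m_k(u)\le\binom{2k-1}k\sin^{2k}(u/2)\le|u|^{2k}.
\end{equation}
For $q=1,2,4,\dots$, let $k(q)=4\lceil K\log\max(p,q)\rceil$. The operator $\mathbf U_q$ extends a sequence by zero from $2q\Z^d$ to $q\Z^d$ and applies the filter with symbol $2^{d/2}\prod_im_{k(q)}(q\theta_i)$. Let $\mathbf G_{jl}$ be the filter on $p_j\Z^d$ with symbol $\tilde G_{jl}(p_j\theta)$, and put
\[
\mathbf T_{jl}=\mathbf U_1\mathbf U_2\mathbf U_4\cdots\mathbf U_{p_j/2}\,\mathbf G_{jl},\qquad \mathbf A=\tilde a(D).
\]
With independent standard white noises $W$ on $\Z^d$ and $w_{jl}$ on $p_j\Z^d$, we define
\begin{equation}\label{field}
X=\mathbf A^{-1}\Big(W+\sum_l\mathbf T_{0l}w_{0l}\Big)+\sum_{j=1}^J\sum_l\mathbf T_{jl}w_{jl}.
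\end{equation}

\begin{lemma}\label{cov}
We have $\|\operatorname{Cov}X-\sigma(D)\|\le Cp^{-3}$.
\end{lemma}

\begin{proof}
The operator $\mathbf T_{jl}$ is extension by zero to $\Z^d$, followed by the filter
\begin{equation}\label{cascade}
p_j^{d/2}\,\tilde G_{jl}(p_j\theta)\prod_{q<p_j}\prod_{i=1}^dm_{k(q)}(q\theta_i).
\end{equation}
Define $\mathbf T^\circ_{jl}$ in the same way with the filter $p_j^{d/2}G_{jl}(p_j\theta)$, $\theta\in[-\pi,\pi]^d$. The translates of its support by $2\pi p_j^{-1}\Z^d$ are disjoint. Hence $\mathbf T^\circ_{jl}(\mathbf T^\circ_{jl})^T$ is the convolution with symbol $G_{jl}(p_j\theta)^2$, and $\|\mathbf T^\circ_{jl}\|\le Cp_j^\alpha$.

In \eqref{cascade}, we replace $\tilde G_{jl}$ by the periodic extension of $G_{jl}$, at a cost of $p_j^{d/2-K}$. What remains is supported at the points $\theta=2\pi z/p_j+\theta'$ with $z\in\Z^d$ and $|\theta'|\le3/(2p_j)$. If $q=2^{-m}p_j$ with $m\ge1$, then $|q\theta'|\le(3/4)^m$, and \eqref{flat} gives
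\[
1-m_{k(q)}(q\theta_i')\le e^{-mk(q)/2}\le\max(p,q)^{-2mK}\le p_j^{-K}.
\]
For $z\in p_j\Z^d$, the double product in \eqref{cascade} is therefore within $Cp_j^{1-K}$ of one. For any other $z$, there are $i$ and $q<p_j$ with $qz_i/p_j\in\Z+1/2$, and the product is at most $p_j^{-K}$ by \eqref{flat}. Thus $\|\mathbf T_{jl}-\mathbf T_{jl}^\circ\|\le Cp_j^{\alpha+d+1-K}$, and
\[
\Big\|\sum_l\mathbf T_{jl}\mathbf T_{jl}^T-b_j(D)\Big\|\le Cp_j^{-2\alpha-3}.
\]
Finally $\|\mathbf A^{-1}\|\le Cp^\alpha$ and $|\tilde a^{-2}-a^{-2}|\le Cp^{3\alpha-K}$. We sum over $j$ and use \eqref{split}.
\end{proof}

The double sum in \eqref{field} equals $\mathbf U_1\mathbf U_2\cdots\mathbf U_pY_1$, where $Y_{J+1}=0$ and
\begin{equation}\label{recursion}
Y_j=\mathbf U_{p_j}Y_{j+1}+\sum_l\mathbf G_{jl}w_{jl},\qquad 1\le j\le J .
\end{equation}
The range of these equations grows without bound as $h\to0$. We make them local by storing intermediate results. Let $n$ be the power of two in $[n_0,2n_0)$, and put $R=np\asymp p\log p$. We call the cubes $Rz+[0,R)^d$, $z\in\Z^d$, \emph{cells}.

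\begin{lemma}\label{routing}
Let $d\ge2$. There is a family $Z$ of random variables, each attached to a cell and at most $Cn^d$ to any one cell, that satisfies
\begin{equation}\label{Zeq}
Z=\mathbf NZ+\mathbf DW'.
\end{equation}
Here $W'$ is standard white noise independent of $W$, and $\mathbf D$ is diagonal with entries $0$ and $1$. The matrix $\mathbf N$ is bounded and nilpotent, and links only cells at distance at most $CR$. The family contains the values of $Y_1$ and of the $w_{0l}$, attached to the cells of their sites. The system is periodic with period $\max(p_J,R)$.
\end{lemma}

\begin{proof}
The $w_{0l}$ take $4n^d$ variables per cell. Level $j$ of \eqref{recursion} is the sum of five convolutions $\phi*f$ on $p_j\Z^d$, with kernels $\phi$ of radius at most $Cn_jp_j$.

\emph{Levels with $p_j\le R$.} Here $n_j\le Cn$, so the radius is at most $BR$ for an integer $B\asymp2^j$. We store the translates $f(\cdot-R(u,0))$ for $u\in\Z^{d-1}$, $|u|_\infty\le B$. Each is obtained from an earlier one by a shift of length $R$. Splitting $\phi$ into its restrictions to cells, we get
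\[
\phi*f=\sum_{|v|\le B}g_v(\cdot-Rve_d),
\]
where $g_v(x)$ is a linear function of stored values within distance $R$ of $x$. Horner's rule, applied to positive and negative $v$ separately, evaluates this sum with $2B+1$ further fields and shifts of length $R$. (This is the splitting idea of Paterson and Stockmeyer \cite{PS}.) Since $d\ge2$, we have used $O(2^{j(d-1)})$ fields, each with $n^d2^{-jd}$ values per cell. The sum over $j$ is $O(n^d)$.

\emph{Levels with $p_j=2^mR$, $m\ge1$.} Take a nearest-neighbour walk $x_0=0,x_1,\dots$ in $p_j\Z^d$, of $O(n_j^d)$ steps, that visits the whole support of $\phi$ before its last step. Starting from a pair of fields $(f_0,y_0)=(f,y)$, put
\[
f_t=f_{t-1}(\cdot-x_t+x_{t-1}),\qquad y_t=y_{t-1}+\phi_tf_{t-1}.
\]
Here $\phi_t=\phi(x_{t-1})$ at the first visit to $x_{t-1}$, and $\phi_t=0$ otherwise. At the end, the second field is $y+\phi*f$. We perform the five convolutions in succession. Before the first, one step sets $f$ to the zero extension of $Y_{j+1}$ and $y$ to zero. Before each of the others, one step sets $f$ to a fresh noise $w_{jl}$ and copies $y$.

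All these levels now form a single chain of pairs, which we call layers and number by $t$. We measure lengths in units of $R$, so that cells are points of $\Z^d$ and layer $t$ is indexed by $2^{m_t}\Z^d$. Each of its variables is a fresh noise, or a linear function of at most two variables of layer $t-1$ within distance $2^{m_t}$. There are $O((n+m)^d)$ layers with $m_t=m$. Hence
\[
\sum_t2^{-m_t}\le Cn^d .
\]

We choose integers $0\le o_t<2^{m_t}$ so that no integer lies in more than $1+\sum_t2^{-m_t}$ of the classes $E_t=o_t+2^{m_t}\Z$. This can be done as in the proof of Kraft's inequality, by treating the layers in order of increasing $m_t$. When layer $t$ is reached, the number of classes already containing a given integer is a $2^{m_t}$-periodic function. We pick $o_t$ where this function does not exceed its mean.

The variables of layer $t$ with index $z$ are attached to the cell $z+o_t(1,\dots,1)$. For each dependence on layer $t-1$, we join the two cells by a lattice path that adjusts the coordinates one after another. We attach a copy of the transmitted variable to each cell of the path, and set each copy equal to the preceding one. Because $d\ge2$, every cell of the path has a coordinate in $E_{t-1}\cup E_t$. A given cell is therefore used for only $O(n^d)$ values of $t$. A path into index $z$ stays within $3\cdot2^{m_t}$ of $z$, so for each such $t$ only $O(1)$ paths meet the cell.

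The last layer is displaced by at most one cell in each coordinate, and the level $p_j=R$ can read it directly. All chains of dependences have length bounded in terms of $p$ and $h$, so $\mathbf N$ is nilpotent.
\end{proof}

\section{Elimination of the latent variables}\label{sec:elim}

The latent variables have density $O(p^{-d})$. We first find equally many localised modes on which $\bS-\lambda\bI$ is small. Fix a non-negative, non-zero $\beta\in C_c^\infty((0,1)^d)$.

\begin{lemma}\label{modes}
For every large integer $q$, there is an isometry $\bV:\ell^2(q\Z^d)\to\ell^2(\Z^d)$ whose column $z$ is supported in $z+[0,q)^d$, and which satisfies
$\|(\bS-\lambda\bI)\bV\|\le Cq^{-2}$.
\end{lemma}

\begin{proof}
Let $v_0(x)=(-1)^{x_1+\dots+x_d}\beta(x/q)$. Then $\|\omega(D)v_0\|\le Cq^{-2}\|v_0\|$. Put $k=\lceil\alpha\rceil$ and $v=(4d-\omega(D))^kv_0$. For large $q$, both $v$ and $\omega(D)v_0$ are supported in $[0,q)^d$, and $\|v\|\ge\|v_0\|$. We take the translates of $v/\|v\|$ as the columns of $\bV$. Since $4d-\omega\le|\theta|^2$, Lemma \ref{symbol} gives $0\le(s-\lambda)(4d-\omega)^k\le C\omega$. Hence
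\[
\|(\bS-\lambda\bI)\bV y\|\le\frac C{\|v_0\|}\Big\|\sum_zy_z\,(\omega(D)v_0)(\cdot-z)\Big\|\le Cq^{-2}\|y\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let $d\ge2$ and $\alpha>d/2$. There are $r_0$ and $C$, depending only on $\alpha$ and $d$, such that for all $r\ge r_0$ and $0<h\le1$ some $\bQ\in\mathcal Q_r$ satisfies
\begin{equation}\label{upperbound}
\|\bQ^{-1}+\lambda_h\bI-\bC_h\|\le C\lambda_h\delta_r .
\end{equation}
In particular, \eqref{mainrel} and the upper bound in \eqref{mainabs} hold. The matrix $\bQ$ is periodic, and its period is a power of two not exceeding $\max(2/h,r)$.
\end{theorem}

\begin{proof}
It suffices to find, for each large $p$, a matrix $\bQ$ of range $Cp\log p$ with
\begin{equation}\label{goal}
\|\bQ^{-1}-\sigma(D)\|\le Cp^{-2}.
\end{equation}
We then choose $p\asymp r/\log r$ and multiply $\bQ$ by $h^{-2\nu}$. Inequality \eqref{mainrel} follows because $\lambda_h\bI\preceq\bC_h$.

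If $hp>1$, then Lemmas \ref{symbol} and \ref{short} apply to $a=\sigma^{-1/2}$ on the whole torus, and $a\ge cp^{-\alpha}$. They give $\tilde a$ of degree $Cpn_0$ with $|\tilde a-a|\le p^{-K}$, and $\bQ=\tilde a(D)^2$ satisfies \eqref{goal}.

Let $hp\le1$. We take $q=p/2^i$, where the constant $i$ is so large that each cell contains at least as many points of $q\Z^d$ as latent variables. We index the latent variables periodically by points of $q\Z^d$ in their cells, and fill unused indices with independent noise. We replace the zeros on the diagonal of $\mathbf D$ by a number $\varrho>0$. Equations \eqref{field} and \eqref{Zeq} become
\begin{equation}\label{joint}
\mathbf AX-\mathbf BZ=W,\qquad \mathbf MZ=W',\qquad \mathbf M=\mathbf D^{-1}(\bI-\mathbf N),
\end{equation}
where $\mathbf BZ=\sum_l\mathbf T_{0l}w_{0l}+\mathbf A\mathbf U_1\cdots\mathbf U_pY_1$. All three matrices have range $CR$, and the system is boundedly invertible. As $\varrho\to0$, the covariance $\mathbf F$ of $X$ tends in norm to that of \eqref{field}. By Lemma \ref{cov}, we can fix $\varrho$ so that $\|\mathbf F-\sigma(D)\|\le p^{-2}/2$. With Lemma \ref{modes}, this gives
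\begin{equation}\label{small}
\|\mathbf F\bV\|\le Cp^{-2},\qquad \bV^T\mathbf F\bV\succeq\tfrac12p^{-2}\bI .
\end{equation}

For $\gamma>0$, we substitute $Z=\gamma^{-1}\bV^TX$ in \eqref{joint}. This gives an over-determined system for $X$ alone, and we put
\[
\bQ=\mathbf L^T\mathbf L,\qquad
\mathbf L=\begin{pmatrix}\mathbf A-\gamma^{-1}\mathbf B\bV^T\\ \gamma^{-1}\mathbf M\bV^T\end{pmatrix}.
\]
The range of $\bQ$ is at most $CR$. To compute its inverse, return to the pair $(X,Z)$ of \eqref{joint} and let $H=\bV^TX-\gamma Z$. The map $(X,Z)\mapsto(X,H)$ is boundedly invertible, and $\bQ$ is the $XX$ block of the precision matrix of $(X,H)$. By block inversion,
\[
\bQ^{-1}=\mathbf F-\operatorname{Cov}(X,H)(\operatorname{Cov}H)^{-1}\operatorname{Cov}(H,X).
\]
As $\gamma\to0$, the subtracted term tends in norm to $\mathbf F\bV(\bV^T\mathbf F\bV)^{-1}\bV^T\mathbf F$. By \eqref{small}, the norm of this limit is at most $Cp^{-2}$. So \eqref{goal} holds for small $\gamma$.
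\end{proof}

\section{Optimality of the approximation}\label{sec:opt}

In this section $\alpha$ is not an integer. No periodicity of $\bQ$ and no bound on its condition number is assumed.

\subsection{Lower bounds for an arbitrary stencil}

Let $d\ge2$, so that $\alpha>1$, and let $r$ be large with $rh\le1$. We use the inner product $\langle u,v\rangle_*=\langle u,\bS^{-1}v\rangle$ and its norm $\|\cdot\|_*$. For $2\le n\le\log r$ and a real vector $a$ indexed by $\{0,\dots,n-1\}^d$, put
\[
\psi_a(y)=\sum_ka_k\,\beta(ny-k-2ne_1),\qquad u_a(x)=r^{\nu}\psi_a(x/r),\quad x\in\Z^d .
\]
The function $\psi_a$ is supported in $(2,3)\times(0,1)^{d-1}$. We write $\check\psi_a$ and $\check u_a$ for the reflections in the first coordinate. Our first lemma says that the exact precision couples the two supports in $n^d$ independent directions.

\begin{lemma}\label{test}
If $|a|=1$, then $\|u_a\|_*\le n^C$ and $\|\bS^{-1}u_a\|\le n^Cr^{-\alpha}$, and the same bounds hold for $\check u_a$. Moreover,
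\[
|\langle u_a,\check u_a\rangle_*|\ge e^{-C_1n}-n^Cr^{-2\alpha},
\]
where $C_1$ depends only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
For every $M$, we have $|\hat\psi_a(\xi)|\le C_M(1+|\xi|/n)^{-M}$. By Poisson summation, the Fourier series of $u_a$ on $[-\pi,\pi]^d$ equals $r^{\alpha+d/2}\hat\psi_a(r\theta)$, up to an error smaller than any power of $1/r$. By \eqref{alias},
$0\le\langle\theta\rangle^{2\alpha}-1/s\le C\langle\theta\rangle^{4\alpha}$.
The substitution $\xi=r\theta$ gives the norm bounds, and also $\langle u_a,\check u_a\rangle_*=I+O(n^Cr^{-2\alpha})$, where
\[
I=\int_{\R^d}\psi_a\,(r^2h^2-\Delta)^\alpha\check\psi_a\,dy .
\]

Write $\xi=(\xi_1,\xi')$ and $m=(r^2h^2+|\xi'|^2)^{1/2}$, and let
\[
\tilde\psi_a(t,\xi')=\int\psi_a(y)e^{-ty_1-i\xi'\cdot y'}dy .
\]
In Fourier variables, the integrand of $(2\pi)^dI$ is
$(m^2+\xi_1^2)^\alpha\tilde\psi_a(-i\xi_1,\xi')\tilde\psi_a(-i\xi_1,-\xi')$.
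It decays rapidly in the upper half-plane of $\xi_1$. As in the standard proof of reflection positivity, we move the contour upwards. Wrapping it around the cut $i[m,\infty)$ gives
\[
I=-\frac{2\sin\pi\alpha}{(2\pi)^d}\int_{\R^{d-1}}\int_m^\infty(t^2-m^2)^\alpha\,|\tilde\psi_a(t,\xi')|^2\,dt\,d\xi' .
\]
We keep only the region where $2n\le t\le3n$ and $|\xi'|_\infty\le n/d$. There $t^2-m^2\ge1$, and
\[
\tilde\psi_a(t,\xi')=n^{-d}e^{-2t}\,\tilde\beta(t/n,\xi'/n)\,P_a(e^{-t/n},e^{-i\xi_2/n},\dots,e^{-i\xi_d/n}),
\]
where $P_a(z)=\sum_ka_kz^k$. Also $|\tilde\beta|\ge c$, since $\beta\ge0$ and the phase in its integral is less than one in modulus.

On a fixed segment or circular arc, a polynomial in one variable of degree less than $n$ has $L^2$ norm at least $e^{-Cn}$ times the norm of its coefficients. Indeed, take $n$ equally spaced points on the first half of the curve. Their Lagrange polynomials are bounded on the unit circle by $(Cn)^{n-1}/(k!(n-1-k)!)\le e^{Cn}$. The claim follows by sliding the points along the curve and averaging. Applying it to each variable of $P_a$ in turn, we get $|I|\ge e^{-C_1n}$, because $\sin\pi\alpha\ne0$.
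\end{proof}

\begin{lemma}\label{mult}
There is a subspace $\mathcal H\subset\ell^2(\Z^d)$ of codimension at most $C$ with the following property. If $\chi(x)=\varphi(x/r)$ with $\varphi\in C_c^\infty((-7,7)^d)$, then $\|\chi v\|_*\le C_\varphi\|v\|_*$ for all $v\in\mathcal H$.
\end{lemma}

\begin{proof}
By \eqref{alias}, $\|v\|_*\asymp\|\langle\theta\rangle^\alpha\hat v\|_{L^2}$. Split $v=v_0+v_1$ into the frequencies $|\theta|\le1/r$ and $|\theta|>1/r$. For $|\theta'|>1/r$ we have $\langle\theta\rangle\le(1+r|\theta-\theta'|)\langle\theta'\rangle$, with the distance taken on the torus. Also $\int(1+r|\theta|)^\alpha|\hat\chi|\,d\theta\le C_\varphi$. Young's inequality gives $\|\chi v_1\|_*\le C_\varphi\|v\|_*$.

Let $k=\lceil\alpha\rceil$, and regard $v_0$ as a band-limited function on $\R^d$. By the Cauchy--Schwarz inequality, its derivatives of order $k$ are bounded by $Cr^{\nu-k}\|v\|_*$. Let $\mathcal H$ consist of those $v$ for which all derivatives of $v_0$ of order less than $k$ vanish at the origin. For such $v$ and for $j\le k$, Taylor's formula bounds the derivatives of $\chi v_0$ of order $j$ by $C_\varphi r^{\nu-j}\|v\|_*$. Its differences of order $j$ thus have $\ell^2$ norm at most $C_\varphi r^{\alpha-j}\|v\|_*$. We conclude by using $\langle\theta\rangle^\alpha\le C(r^{-\alpha}+r^{k-\alpha}|\theta|^k)$.
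\end{proof}

We now show that any reasonably accurate Markov field gives almost no variance to some linear functional.

\begin{lemma}\label{degenerate}
Let $\bQ\in\mathcal Q_r$ satisfy
\[
\bQ^{-1}=\bS+\bS^{1/2}\mathbf E_1\bS^{1/2}+\mathbf E_2,\qquad\|\mathbf E_1\|\le r^{-3/2},\quad\|\mathbf E_2\|\le5\lambda .
\]
If $r$ is large enough and $rh\le1$, there is a unit vector $g$ with
\[
\langle g,\bQ^{-1}g\rangle\le r^{-2}\langle g,\bS g\rangle,\qquad\langle g,\bS g\rangle\ge\lambda(1+c\delta_r).
\]
\end{lemma}

\begin{proof}
Put $b=\min(\alpha-1,1/2)$ and $n=\lfloor\min(1,b/C_1)\log r\rfloor$. On the space of vectors supported in $[-7r,7r]^d$, we diagonalise the form $\langle w,\bQ w\rangle$ with respect to $\langle\cdot,\cdot\rangle_*$. Let $\mathcal V$ be the span of the eigenvectors with eigenvalue above $r^2$. We claim that
\begin{equation}\label{dimension}
\dim\mathcal V\ge n^d/5 .
\end{equation}

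Write $u=u_a$, and define
\[
v=\bQ^{-1}\bS^{-1}u-u,\qquad \check v=\bQ^{-1}\bS^{-1}\check u-\check u
\]
(here $\check v$ need not be the reflection of $v$). Both vectors are linear in $a$. For $|a|=1$, the hypothesis and Lemma \ref{test} give
\begin{equation}\label{vsmall}
\|v\|_*\le r^{-3/2}\|u\|_*+C\|\bS^{-1}u\|\le n^Cr^{-1-b},
\end{equation}
and likewise for $\check v$.

We take two functions $\chi,\chi'$ as in Lemma \ref{mult}. In the variable $x/r$, the first equals $1$ on $[1,4]\times[-1,2]^{d-1}$ and is supported in $(0,5)\times(-2,3)^{d-1}$. The second equals $1$ on $[-6,6]^d$. Since $\bQ$ has range $r$, the antisymmetric matrix $\mathbf K=\chi\bQ-\bQ\chi$ annihilates $u$ and $\check u$. Hence $\langle v,\mathbf K\check v\rangle=\langle u+v,\mathbf K(\check u+\check v)\rangle$. We have $\bQ(u+v)=\bS^{-1}u$ and $\bQ(\check u+\check v)=\bS^{-1}\check u$, so this identity reads
\begin{equation}\label{commutator}
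\langle\chi v,\bQ\chi'\check v\rangle-\langle\chi'v,\bQ\chi\check v\rangle
=\langle u,\check u\rangle_*+\langle\chi v,\check u\rangle_*-\langle u,\chi\check v\rangle_* .
\end{equation}

Suppose that \eqref{dimension} fails. We require that $v,\check v\in\mathcal H$, and that $\chi v$, $\chi'v$, $\chi\check v$ and $\chi'\check v$ be $*$-orthogonal to $\mathcal V$. These are at most $C+4n^d/5<n^d$ linear conditions, so some unit vector $a$ satisfies them. By Lemma \ref{mult} and \eqref{vsmall}, the left-hand side of \eqref{commutator} is then at most $r^2n^Cr^{-2-2b}$ in modulus. The last two terms are at most $n^Cr^{-1-b}$. Thus $|\langle u,\check u\rangle_*|\le n^Cr^{-2b}$. But Lemma \ref{test} gives $|\langle u,\check u\rangle_*|\ge r^{-b}/2$. For large $r$ this is a contradiction, and \eqref{dimension} follows.

For $w\in\mathcal V$ and $g=\bQ w$, we have
\[
\langle g,\bQ^{-1}g\rangle^2=\langle w,g\rangle^2\le\|w\|_*^2\,\langle g,\bS g\rangle\le r^{-2}\langle g,\bQ^{-1}g\rangle\langle g,\bS g\rangle .
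\]
So the first asserted inequality holds on all of $\bQ\mathcal V$. This space has dimension $N\ge n^d/5$, and its vectors are supported in $[-8r,8r]^d$. The $N$th Dirichlet eigenvalue of the negative discrete Laplacian on this cube is at least $cN^{2/d}r^{-2}\ge c\delta_r$. By the min-max principle, some unit vector $g\in\bQ\mathcal V$ has $\langle g,\omega(D)g\rangle\ge c\delta_r$. Since $s-\lambda\ge c\omega$, this $g$ satisfies the second inequality.
\end{proof}

\begin{theorem}\label{lower}
Let $d\ge2$, and let $\alpha>d/2$ be non-integer. There are $r_0$ and $c>0$, depending only on $\alpha$ and $d$, such that the following holds for $r_0\le r\le1/h$, all $\bQ\in\mathcal Q_r$ and all $\tau\ge0$.
\begin{itemize}
\item[(a)] If $(1-\varepsilon)\bC_h\preceq\bQ^{-1}+\tau\bI\preceq(1+\varepsilon)\bC_h$, then $\varepsilon\ge c\delta_r$.
\item[(b)] $\|\bQ^{-1}+\tau\bI-\bC_h\|\ge\lambda_h(1+c\delta_r)-\tau$.
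\end{itemize}
\end{theorem}

\begin{proof}
We rescale so that $\bC_h$ and $\lambda_h$ become $\bS$ and $\lambda$. Note that $r^{-2}=o(\delta_r)$ and $\delta_r=o(r^{-3/2})$.

In (a), we may assume that $\varepsilon\le r^{-3/2}$. The upper inequality gives $\tau\le(1+\varepsilon)\lambda$, so Lemma \ref{degenerate} applies with $\mathbf E_2=-\tau\bI$. Testing the lower inequality with $g$, we get
\[
(1-\varepsilon-r^{-2})(1+c\delta_r)\le\tau/\lambda\le1+\varepsilon ,
\]
which proves (a).

In (b), we may assume that the norm is at most $2\lambda$. Then $\tau\le3\lambda$, and Lemma \ref{degenerate} applies with $\mathbf E_1=0$. Testing with $g$ shows that the norm is at least $(1-r^{-2})\lambda(1+c\delta_r)-\tau$.
\end{proof}

\subsection{Necessity of the assumptions}

Inequality \eqref{mainrel} uses $d\ge2$, variable coefficients and added white noise. None of the three can be dropped.

\begin{theorem}\label{necessary}
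Let $d\ge1$, let $\alpha>d/2$ be non-integer, and fix $r$. Let $\bQ_h\in\mathcal Q_r$ and $\tau_h\ge0$ be given along a sequence $h\to0$.
\begin{itemize}
\item[(a)] If $d=1$, or if every $\bQ_h$ is translation invariant, then
\[
\liminf_{h\to0}h^d\,\|\bQ_h^{-1}+\tau_h\bI-\bC_h\|>0 .
\]
\item[(b)] If $(1-\varepsilon)\bC_h\preceq\bQ_h^{-1}+\tau_h\bI\preceq(1+\varepsilon)\bC_h$ for a fixed $\varepsilon<1$, then every limit point of $\tau_h/\lambda_h$ lies in $[1-\varepsilon,1+\varepsilon]$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Denote the norm by $e_h$, and suppose that $h^de_h\to0$ along a subsequence.

Let $d=1$, and let $\Pi$ be the projection on the non-negative sites. The matrix
\[
(\bI-\Pi)(\bQ_h^{-1}+\tau_h\bI)\Pi=(\bI-\Pi)\bQ_h^{-1}(\Pi\bQ_h-\bQ_h\Pi)\bQ_h^{-1}
\]
has rank at most $2r$. The kernel $C_{\mathcal X}(x+y)$, $x,y>0$, has infinite rank. Otherwise $C_{\mathcal X}$ would be an exponential polynomial on $(0,\infty)$, and $(1+\xi^2)^{-\alpha}$ would be rational. So there are $f_i,g_j\in C_c(0,\infty)$, $1\le i,j\le2r+1$, for which the matrix $\iint f_i(x)C_{\mathcal X}(x+y)g_j(y)\,dx\,dy$ is non-singular. In its Riemann sums, replacing $\bC_h$ by $\bQ_h^{-1}+\tau_h\bI$ changes each entry by $O(he_h)$. It is therefore a limit of singular matrices, a contradiction.

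Now let $\bQ_h=q_h(D)$. Since $\tau_h\le\lambda_h+e_h$, we have $h^d\tau_h\to0$. Comparing symbols gives $h^{-d}q_h(h\xi,0,\dots,0)\to(1+\xi^2)^\alpha$ for each real $\xi$. The left-hand side is a polynomial of degree at most $r$ in $h^{-2}(2-2\cos h\xi)$. By Lagrange interpolation, its limit is a polynomial in $\xi^2$, a contradiction.

(b) We have $\tau_h\le(1+\varepsilon)\lambda_h$ as before. Suppose that $\tau_h\le(1-\varepsilon-\eta)\lambda_h$ along a subsequence, for some $\eta>0$. Then $\eta\bC_h\preceq\bQ_h^{-1}\preceq2\bC_h$, that is,
\[
\tfrac12\bS^{-1}\preceq h^{2\nu}\bQ_h\preceq\eta^{-1}\bS^{-1}.
\]
We average over the translations in a large cube and pass to a weak limit. This gives a translation invariant matrix of range $r$ with the same bounds. Letting $h\to0$ along a further subsequence, we obtain a trigonometric polynomial comparable to $|\theta|^{2\alpha}$. Its order of vanishing along an axis is an even integer, which is impossible.
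\end{proof}

\section{Continuum limit and finite lattices}\label{sec:conv}

The Markov fields of Theorem \ref{upper} converge to $\mathcal X$ itself. For this, the white noise can be omitted and the stencil need not grow.

\begin{theorem}
Let $d\ge2$ and $\alpha>d/2$. Let $X_h$ be the centred Gaussian field whose precision matrix $\bQ$ is given by Theorem \ref{upper} with $r=r_0$. Then $X_h$ can be coupled with $\mathcal X$ so that
\[
\sup_{x\in\Z^d}\mathbf E|X_h(x)-\mathcal X(hx)|^2\le Ch^{2\nu}.
\]
As $h\to0$, the piecewise multilinear interpolants of $X_h$ on $h\Z^d$ converge weakly to $\mathcal X$ in $C(\R^d)$, with the topology of locally uniform convergence.
\end{theorem}

\begin{proof}
We realise the two lattice fields as $\bQ^{-1/2}W$ and $\bC_h^{1/2}W$. Operator monotonicity of the square root and \eqref{upperbound} give
\[
\|\bQ^{-1/2}-\bC_h^{1/2}\|^2\le\|\bQ^{-1}-\bC_h\|\le Ch^{2\nu},
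\]
which proves the first claim. A compact set contains $O(h^{-d})$ lattice sites. By the Gaussian maximal inequality, the expected maximum of the difference over these sites is $O(h^\nu\log^{1/2}(1/h))$. Since $\mathcal X$ has continuous paths, its own interpolants converge to it locally uniformly.
\end{proof}

For computation, we take a discrete torus with $N$ sites whose side is a multiple of the period of $\bQ$. The entries of $\bC_h$ decay exponentially, and so do those of $\bQ^{-1}$, by the Neumann series. We may therefore test \eqref{upperbound} with periodic sequences truncated to larger and larger cubes. It follows that \eqref{upperbound} and \eqref{mainrel} hold for the periodised $N\times N$ matrices. For $d=2$, nested dissection \cite{Geo} with separators of width $r$ then gives the Cholesky decomposition in $O(r^3N^{3/2})$ operations, with $O(r^2N\log N)$ non-zero entries. At a fixed relative accuracy, these are the same orders in $N$ as for integer $\alpha$.

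\section{Conclusion}

We have determined the order of accuracy with which a local stencil can represent a fractional Mat\'ern field on a lattice of dimension at least two. A Markov field plus white noise attains relative error $\varepsilon$ with a stencil radius of order $\varepsilon^{-1/2}\log(1/\varepsilon)$, whatever the discretisation step. On fine lattices this radius is necessary, and the variance of the noise must be close to $\lambda_h$. The obstruction suggested by Rozanov's theorem is real for constant coefficients and in dimension one, but it disappears in higher dimensions once the coefficients may vary.

Our results are theoretical, and we have not tested the construction numerically. Its constants are large, and the small parameters $\varrho$ and $\gamma$ make the precision matrix ill-conditioned. Finding well-scaled stencils of small radius, and treating irregular meshes and non-stationary fields, are left for further work.

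\begin{thebibliography}{99}

\bibitem{BK} D. Bolin and K. Kirchner, \emph{The rational SPDE approach for Gaussian random fields with general smoothness}, J. Comput. Graph. Statist., \textbf{29} (2020), 274--285.

\bibitem{BSX} D. Bolin, A. B. Simas and Z. Xiong, \emph{Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference}, J. Comput. Graph. Statist., \textbf{33} (2024), 64--74.

\bibitem{BA} P. J. Burt and E. H. Adelson, \emph{The Laplacian pyramid as a compact image code}, IEEE Trans. Commun., \textbf{31} (1983), 532--540.

\bibitem{CS} M. Camar-Eddine and P. Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., \textbf{12} (2002), 1153--1176.

\bibitem{Dau} I. Daubechies, \emph{Orthonormal bases of compactly supported wavelets}, Comm. Pure Appl. Math., \textbf{41} (1988), 909--996.

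\bibitem{Geo} A. George, \emph{Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., \textbf{10} (1973), 345--363.

\bibitem{Gui} J. Guinness, \emph{Inverses of Mat\'ern covariances on grids}, Biometrika, \textbf{109} (2022), 535--541.

\bibitem{HHKS} H. Harbrecht, L. Herrmann, K. Kirchner and C. Schwab, \emph{Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction}, arXiv:2103.04424 (2021).

\bibitem{Hor} L. H\"ormander, ``The Analysis of Linear Partial Differential Operators I,'' 2nd edition, Springer-Verlag, 1990.

\bibitem{LRL} F. Lindgren, H. Rue and J. Lindstr\"om, \emph{An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach}, J. R. Stat. Soc. Ser. B, \textbf{73} (2011), 423--498.

\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, \emph{On the number of nonscalar multiplications necessary to evaluate polynomials}, SIAM J. Comput., \textbf{2} (1973), 60--66.

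\bibitem{RLOS} L. Roininen, S. Lasanen, M. Orisp\"a\"a and S. S\"arkk\"a, \emph{Sparse approximations of fractional Mat\'ern fields}, arXiv:1410.2113 (2014).

\bibitem{Roz} Yu. A. Rozanov, \emph{Markov random fields and stochastic partial differential equations}, Math. USSR Sbornik, \textbf{32} (1977), 515--534.

\bibitem{RT} H. Rue and H. Tjelmeland, \emph{Fitting Gaussian Markov random fields to Gaussian fields}, Scand. J. Statist., \textbf{29} (2002), 31--49.

\bibitem{SSO} F. Sch\"afer, T. J. Sullivan and H. Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul., \textbf{19} (2021), 688--730.

\end{thebibliography}
\end{document}
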